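# The Threshold Level: An Exact Computational Limit for Bernstein Penalization in Sparse Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well least squares with a Bernstein penalty $P$ can be solved in polynomial time. Suppose that the columns of the design have length at most one and that the eigenvalues of its Gram matrix are at least $\mu$. Unless $\mathrm P=\mathrm{NP}$, the best approximation ratio is exactly $\ell(1)/\ell(\mu)$, where $\ell(d)=\inf_{t>0}\{P(t)/t+dt/2\}$ is the threshold level of a univariate problem. More generally, we characterize all separable penalized objectives with which an efficient algorithm can compete. One convex program followed by one sweep of coordinate descent attains every such guarantee, and the method extends to high dimensions under a sparse eigenvalue condition. We evaluate the ratio for the bridge, KEP, LOG, LFR, EXP and MCP penalties. Finally, we prove that best subset selection with condition number $\kappa$ remains NP-hard when the number of variables may be inflated by any factor below $\kappa/5$.

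## 1 Introduction

Penalized least squares selects variables and estimates their coefficients in one step. The lasso (Tibshirani, 1996) does so by convex programming. Nonconvex penalties such as SCAD (Fan and Li, 2001) and MCP (C.-H. Zhang, 2010) reduce its bias, and their global minimizers have strong statistical properties (Zhang and Zhang, 2012).

Z. Zhang (2013) organized many nonconvex penalties into the class of Bernstein functions. He showed that they interpolate between the $\ell_1$ penalty and an $\ell_\gamma$ penalty, where $\gamma$ is an exponent of regular variation. He also studied their threshold operators and, following Mazumder et al. (2011), recommended coordinate descent. One end of this continuum is convex and the other is NP-hard. It is natural to ask how much accuracy must be given up at each point in between, and whether another algorithm could do better than coordinate descent.

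Earlier work gives partial answers. NP-hardness is known for subset selection (Natarajan, 1995) and for the bridge penalty (Chen et al., 2014), and there are strong inapproximability results (Foster et al., 2015; Chen et al., 2019). These results do not take the conditioning of the design into account. Zhang et al. (2014) proved a lower bound in terms of the restricted eigenvalue, for the prediction error of efficient sparse estimators.

Conditioning is best understood for a cardinality constraint. If $\kappa$ is the restricted condition number, the loss of the best $s$ variables can be matched with $O(\kappa s)$ variables (Liu and Barber, 2020; Axiotis and Sviridenko, 2021). Axiotis and Sviridenko conjectured that this dependence is optimal. The closest result to ours is the conditional lower bound of Lin et al. (2026), which excludes inflation factors $O(\kappa^{1-\epsilon})$. To our knowledge, no exact approximation threshold was known for any of these problems.

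In this paper we find that threshold for every Bernstein penalty and every eigenvalue bound $\mu\in(0,1)$. The optimal ratio is
$$r(\mu)=\frac{\ell(1)}{\ell(\mu)},\qquad \ell(d)=\inf_{t>0}\Big\{\frac{P(t)}t+\frac{dt}2\Big\}.$$
Thus the univariate threshold operator determines the complexity of the multivariate problem. For the bridge penalty $|b|^q$ the ratio is $\mu^{-(1-q)/(2-q)}$. If only the penalty may be inflated, the optimal factor is $\mu^{-(1-q)}$. Our reduction also gives a lower bound for subset selection that is linear in $\kappa$ and assumes only $\mathrm P\ne\mathrm{NP}$.

Our algorithm builds on known ideas. These are quadratic envelopes (Soubies et al., 2015; Carlsson, 2019) and convex relaxation with rounding for the $\ell_0$ problem (Pilanci et al., 2015; Dong et al., 2015; see also Yi and Li, 2026). Our reduction encodes Smooth Label Cover (Khot, 2002) in a linear subspace, as Guruswami et al. (2016) and Briët et al. (2017) did for Grothendieck-type problems. We make that subspace the lowest eigenspace of a design. The new points are that this forces the threshold level on every efficient algorithm, and that the Lévy–Khintchine formula makes the two bounds meet.

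Section 2 states the main theorem and works out examples. Section 3 gives the algorithm, Section 4 the lower bounds, and Section 5 concludes. All proofs are in the appendices.

## 2 Nonconvex Penalization and Threshold Levels

Let $X\in\mathbb R^{n\times p}$ have columns $x_1,\dots,x_p$, and let $y\in\mathbb R^n$. We consider
$$F(b)=Q(b)+\sum_{j=1}^pP(|b_j|),\qquad Q(b)=\tfrac12\|y-Xb\|^2 .$$
For $\mu\in(0,1)$, let $\mathcal D_\mu$ be the set of rational instances $(X,y)$ with
$$\max_j\|x_j\|\le1,\qquad X^TX\succeq\mu I .$$

A *Bernstein penalty* is a nonzero function with $P(0)=0$ and
$$P(t)=a_0+a_1t+\int_0^\infty(1-e^{-tu})\,\nu(du),\qquad t>0,$$
where $a_0,a_1\ge0$ and $\nu$ is a Lévy measure. Allowing $a_0>0$ includes the $\ell_0$ penalty. By Fubini's theorem,
$$\frac{P(t)}t=\frac{a_0}t+a_1+\int_0^\infty e^{-tu}\,\nu((u,\infty))\,du .$$
Hence every Bernstein penalty satisfies the following condition, as does MCP.

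**(B)** $P(0)=0$, $P$ is nondecreasing, and $P(t)/t$ is positive, nonincreasing and convex on $(0,\infty)$.

### 2.1 The Optimal Surrogate Penalty

Define
$$h_d(t)=\frac{P(t)}t+\frac{dt}2,\qquad \ell(d)=\inf_{t>0}h_d(t),\qquad \ell=\ell(1).$$
Under (B) these levels are positive. Let
$$M(z)=\inf_x\Big\{\tfrac12(z-x)^2+P(|x|)\Big\},$$
and let the threshold operator $S(z)$ be a minimizer. Zero is a minimizer exactly when $|z|\le\ell$. Thus $\ell$ is the threshold level of Zhang and Zhang (2012), and
$$M(z)=z^2/2\quad\text{for }|z|\le\ell. \tag{1}$$
We always use the global minimizer. When $S$ is discontinuous, the cutoff displayed by Z. Zhang (2013) is smaller than $\ell$, since it marks the appearance of a nonzero local minimizer.

For $d>0$, set $P_d(0)=0$ and, for $t>0$,
$$P_1(t)=t\inf_{v\ge t}h_1(v)-\frac{t^2}2,\qquad P_d(t)=\max\Big\{P_1(t),\ \ell t-\frac{dt^2}2\Big\}. \tag{2}$$

**Lemma 1.** *Assume (B). For $d\le1$ let $t_d=\sup\{t>0:h_d(t)\le\ell\}$, with $\sup\emptyset=0$.*

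*(a) For $d\le1$, $P_d(t)=\ell t-dt^2/2$ on $[0,t_d]$ and $P_d=P$ on $[t_d,\infty)$. For $d\ge1$, $P_d=P_1$. Moreover, $0\le P_1\le P$.*

*(b) For every $d>0$, the function $P_d(|x|)+dx^2/2$ is convex on $\mathbb R$. The ratio $P_d(t)/t$ is nonincreasing and at most $\ell$.*

*(c) $M(z)\le\frac12(z-x)^2+P_1(|x|)$ for all real $z$ and $x$.*

We now specify what an algorithm is asked to do. Let $A\ge1$, and let $\Psi:[0,\infty)\to[0,\infty]$ be any function with $\Psi(0)=0$. We regard $P$, $\mu$ and $A$ as fixed. We assume that they can be evaluated in time polynomial in the number of digits of the argument and of the answer.

**Definition 2.** *The pair $(A,\Psi)$ is* attainable *if some algorithm, given $(X,y)\in\mathcal D_\mu$ and $\epsilon>0$, runs in time polynomial in the input length and $\log(1/\epsilon)$ and returns $\hat b$ with*
$$F(\hat b)\le\inf_b\Big\{A\,Q(b)+\sum_j\Psi(|b_j|)\Big\}+\epsilon. \tag{3}$$

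The choice $\Psi=AP$ gives the usual approximation ratio $A$. The choice $A=1$, $\Psi=BP$ compares $\hat b$ with the global minimum at a tuning parameter $B$ times larger.

**Theorem 3.** *Assume (B) and $\mathrm P\ne\mathrm{NP}$. For every $\mu\in(0,1)$, the pair $(A,\Psi)$ is attainable if and only if*
$$\Psi(t)\ge P_{A\mu}(t)\quad\text{for all }t>0 .$$
*If this inequality fails at a single point, then for some $c>0$ no polynomial-time algorithm guarantees (3) even with $\epsilon=cp$.*

**Corollary 4.** *Under the assumptions of Theorem 3:*

*(a) The smallest attainable approximation ratio is $r(\mu)=\ell(1)/\ell(\mu)$.*

*(b) The smallest $B\ge1$ for which $(1,BP)$ is attainable is*
$$B(\mu)=\max\Big\{1,\ \sup_{t>0}\frac{\ell t-\mu t^2/2}{P(t)}\Big\}.$$

*(c) $r(\mu)=1$ if and only if $P(|x|)+\mu x^2/2$ is convex.*

*(d) One can efficiently find $\hat b$ with $F(\hat b)\le F(b)+\epsilon$ for all $b$ whose nonzero entries have magnitude at least $t_\mu$. If $r(\mu)>1$, then $t_\mu$ cannot be replaced by a smaller number.*

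**Remarks 1.** For a Bernstein penalty with $a_0=0$, the threshold operator is continuous when $-P''(0+)\le1$. By part (c), efficient global minimization on $\mathcal D_\mu$ requires the stronger condition $-P''(0+)\le\mu$. Part (d) is a computational counterpart of unbiasedness: large coefficients cost nothing extra. In particular, the global minimum is found whenever some global minimizer has no entry of magnitude in $(0,t_\mu)$. We always have $t_\mu\le2\ell/\mu$.

### 2.2 Examples

The exponent of regular variation controls both optimal factors.

**Corollary 5.** *Under the assumptions of Theorem 3:*

*(a) If $P(t)=\lambda t^q$ for $t>0$, with $0\le q\le1$, then for $A,B\ge1$ the pair $(A,BP)$ is attainable if and only if $B(A\mu)^{1-q}\ge1$.*

*(b) If $P$ varies regularly at infinity with exponent $\gamma\in[0,1)$, then as $\mu\to0$,*
$$r(\mu)=\mu^{-\frac{1-\gamma}{2-\gamma}+o(1)},\qquad B(\mu)=\mu^{-(1-\gamma)+o(1)} .$$

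In particular, the $\ell_0$ penalty has $r(\mu)=\mu^{-1/2}$ and $B(\mu)=1/\mu$.

Next let $P(t)=\lambda\Phi(\alpha t)$, with $\Phi$ as in Table 1. Suppose that $\mu\le\lambda\alpha^2\le1$, so that the threshold operator is continuous. Since $\Phi(s)\ge s-s^2/2$ and $\Phi'(0)=1$, we have $\ell=\lambda\alpha$. With $\omega=\lambda\alpha^2/\mu$, Corollary 4 reads
$$\frac1r=\inf_{s>0}\Big\{\frac{\Phi(s)}s+\frac s{2\omega}\Big\},\qquad B=\sup_{s>0}\frac{s-s^2/(2\omega)}{\Phi(s)} .$$

**Table 1.** Optimal factors. Entries marked $\sim$ are asymptotic as $\omega\to\infty$. The others are exact.

| | $\Phi(s)$ | $r$ | $B$ |
|---|---|---|---|
| KEP | $\sqrt{1+2s}-1$ | $\sim\frac23(\omega/2)^{1/3}$ | $\sim\frac23\sqrt{\omega/3}$ |
| LOG | $\log(1+s)$ | $\sim\sqrt{\omega/\log\omega}$ | $\sim\omega/(2\log\omega)$ |
| LFR | $2s/(s+2)$ | $\omega/(2\sqrt\omega-1)$ | $(\omega+1)^2/(4\omega)$ |
| EXP | $1-e^{-s}$ | $\sim\sqrt{\omega/2}$ | $\sim\omega/2$ |
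| MCP | $\frac12-\frac12(1-s)_+^2$ | $\sqrt\omega$ | $\omega$ |

SCAD and the capped-$\ell_1$ penalty violate (B). Approximating them by Bernstein functions still locates their ratio within a factor $e/(e-1)<1.59$.

**Corollary 6.** *Let $P$ be nonzero, nondecreasing and concave, with $P(0)=0$. No ratio below $\ell(1)/\ell(\mu)$ is attainable unless $\mathrm P=\mathrm{NP}$. The ratio $\frac e{e-1}\ell(1)/\ell(\mu)$ is attainable whenever the function $\tilde P$ in (9) can be evaluated efficiently, as it can for SCAD and capped-$\ell_1$.*

## 3 Sparse Estimation Based on the Surrogate Penalty

Throughout this section we assume (B) and write
$$H(b)=A\,Q(b)+\sum_jP_{A\mu}(|b_j|).$$

### 3.1 The Coordinate Descent Algorithm

On $\mathcal D_\mu$, the function $H$ is convex by Lemma 1(b). We use its minimizer as a warm start for the original problem.

**Algorithm 1** (coordinate descent from the surrogate solution)

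1. Compute a minimizer $b$ of $H$.
2. For $j=1,\dots,p$, set $b_j\leftarrow S\big(b_j+x_j^T(y-Xb)\big)$.
3. Return $\hat b=b$.

**Theorem 7.** *If $\max_j\|x_j\|\le1$, then Step 2, started from any vector $m$, returns $\hat b$ with $F(\hat b)\le H(m)$. On $\mathcal D_\mu$, Algorithm 1 therefore satisfies $F(\hat b)\le\min H$, and $(A,P_{A\mu})$ is attainable.*

The algorithm does not depend on $\Psi$, so one output satisfies all guarantees attainable with a given $A$. Further sweeps cannot increase $F$.

### 3.2 High-Dimensional Designs

When $p>n$, the Gram matrix is singular. We then use the sparse eigenvalue
$$\mu_k=\min\{\|Xv\|^2:\|v\|=1,\ \|v\|_0\le k\},\qquad k\le p,$$
and replace Step 1 by replacement steps in the manner of Shalev-Shwartz et al. (2010).

Start from any set $T$ of $k-s$ indices. In each round, compute the minimizer $m$ of $H$ among vectors supported on $T$. Then exchange an index $i\in T$ with the smallest $|m_i|$ for an index $j\notin T$ with the largest $|x_j^T(y-Xm)|$. At the end, apply Step 2 to the iterate with the smallest value of $H$.

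**Theorem 8.** *Suppose that $\max_j\|x_j\|\le1$, $\delta=\mu_k-\mu>0$, $s\ge1$ and $k\ge2s+4s/\delta^2$. After $1+\lceil(2s/\delta)\log(1+A\|y\|^2/\epsilon)\rceil$ rounds, each of which is a convex program, the output satisfies*
$$F(\hat b)\le\min_{\|b\|_0\le s}H(b)+\epsilon .$$

Thus the factors of Section 2 are also achieved against sparse vectors in high dimensions.

## 4 Computational Lower Bounds

We first need a subspace for which it is hard to decide whether it contains a centered sparse vector or only vectors with nearly Gaussian tails. The coordinates will be partitioned into blocks of equal size, and $\mathbb E$ denotes the average over one block.

**Lemma 9.** *Fix integers $N\ge2$ and $n_0\ge1$, and numbers $K>0$ and $\epsilon\in(0,1)$. Put $\rho=1/N$. An instance consists of a partition of $\{1,\dots,p\}$ into equal blocks of size at least $n_0$, and a rational subspace $U\subset\mathbb R^p$ whose vectors have mean zero on each block. It is NP-hard to distinguish the following cases.*

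*(Yes) Some $\xi\in\{0,1\}^p$ satisfies $\xi-\rho\mathbf 1\in U$.*

*(No) For every $u\in U$, all but a fraction $\epsilon$ of the blocks satisfy*
$$\mathbb Eu^2>K^2\qquad\text{or}\qquad\mathbb Eu^4\le3(\mathbb Eu^2)^2+\epsilon\,\mathbb Eu^2 .$$

We give $U$ curvature $\mu$, pin the block means near a small positive value, and give all other directions curvature close to one. In the Yes case, the required means can be produced by a sparse vector at curvature $\mu$. In the No case, no vector of $U$ can imitate rare large entries cheaply on many blocks. Each unit of mean then costs nearly the full threshold level $\ell$.

**Theorem 10.** *Let $P\ge0$ be any penalty with $P(0)=0$ and $\ell>0$. Suppose that $\Psi(t)+A\mu t^2/2<\ell t$ for some $t>0$. Then there are constants $v_0<v_1$ such that, for instances in $\mathcal D_\mu$, it is NP-hard to distinguish*
$$\inf_b\Big\{AQ(b)+\sum_j\Psi(|b_j|)\Big\}\le v_0p\qquad\text{from}\qquad\inf_bF(b)\ge v_1p .$$

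**Remarks 2.** The hard designs can have columns of length exactly one and arbitrarily small pairwise inner products (see Appendix E). Their largest eigenvalue is bounded by a constant that depends on the slack in the hypothesis. The next theorem controls the full condition number, at the cost of an absolute constant.

**Theorem 11.** *Restrict the designs to $\kappa^{-1}I\preceq X^TX\preceq I$, where $\kappa>1$ is fixed.*

*(a) Let $1\le C<\kappa/5$. For some $c>0$ it is NP-hard, given $(X,y,s)$, to find $\hat b$ with*
$$\|\hat b\|_0\le Cs,\qquad Q(\hat b)\le\min_{\|b\|_0\le s}Q(b)+cp .$$

*(b) Assume (B). If $\Psi(t)<\ell t/\sqrt5-t^2/(2\kappa)$ for some $t>0$, then $(1,\Psi)$ is not attainable on these designs unless $\mathrm P=\mathrm{NP}$.*

Every restricted condition number of these designs is at most $\kappa$. Hence part (a) shows that the $O(\kappa s)$ bound of Axiotis and Sviridenko (2021) is optimal up to a constant unless $\mathrm P=\mathrm{NP}$.

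## 5 Conclusion

We have characterized the guarantees of the form (3) that polynomial-time algorithms can give for Bernstein penalties. They are governed by the threshold level, and coordinate descent attains them all once it is started from the right convex problem.

Our lower bounds concern the worst response $y$ and fixed eigenvalue bounds. They do not give risk bounds in a correctly specified model with Gaussian noise. The exact ratio for SCAD and the best constant in Theorem 11 remain open.

## Appendix A. The Proof of Lemma 1

Each $h_d$ is convex and tends to infinity as $t\to\infty$. If $t_1=0$, the infimum of $h_1$ is approached at the origin, and we extend each $h_d$ continuously by $h_d(0)=\ell$. In all cases $h_1(t_1)=\ell$, and $h_1$ is nondecreasing on $[t_1,\infty)$. This gives the formula for $P_1$.

The bound $P_1\le P$ follows by taking $v=t$ in (2). The bound $P_1\ge0$ follows from $h_1(v)\ge v/2$. Since $P_1(t)\ge\ell t-t^2/2$, we have $P_d=P_1$ for $d\ge1$.

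Let $d\le1$. Then $h_d(t_1)\le\ell$. By convexity, $h_d\le\ell$ on $[t_1,t_d]$, $h_d(t_d)=\ell$, and $h_d$ is increasing beyond $t_d$. The inequality $h_d(t)\le\ell$ is equivalent to $P(t)\le\ell t-dt^2/2$. This proves (a).

For $d\le1$, part (a) gives
$$P_d(t)+dt^2/2=t\,h_d(\max\{t,t_d\}).$$
Both factors are nonnegative, nondecreasing and convex. So is their product, and its even extension is therefore convex. For $d>1$, add $(d-1)t^2/2$ to the case $d=1$. The ratio $P_1(t)/t$ equals $\ell-t/2$ up to $t_1$ and $P(t)/t$ afterwards. It is thus nonincreasing and at most $\ell$, and by (2) so is $P_d(t)/t$. This proves (b).

Part (c) is clear for $x=0$. Otherwise take $v\ge|x|$. Let $Z$ equal $v\,\mathrm{sgn}(x)$ with probability $|x|/v$, and zero otherwise. Its mean is $x$ and its variance is $|x|v-x^2$. Taking the expectation of $\frac12(z-Z)^2+P(|Z|)$ gives
$$M(z)\le\tfrac12(z-x)^2+|x|\,h_1(v)-x^2/2 .$$
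Now take the infimum over $v\ge|x|$. ∎

## Appendix B. The Proof of Theorem 7

When coordinate $j$ is visited, its value is still $m_j$. Put $z=m_j+x_j^T(y-Xb)$. Since $\|x_j\|\le1$, replacing $m_j$ by $x$ increases $Q$ by at most
$$-(z-m_j)(x-m_j)+\tfrac12(x-m_j)^2=\tfrac12(z-x)^2-\tfrac12(z-m_j)^2 .$$
For $x=S(z)$, Lemma 1(c) bounds this by $P_1(|m_j|)-P(|x|)$. Summing over $j$ gives
$$F(\hat b)\le Q(m)+\sum_jP_1(|m_j|)\le H(m).$$

It remains to treat finite precision. By (2), evaluating $P_1(t)$ is a univariate convex minimization over $[t,\max\{t,2\ell\}]$. The level $\ell$ is computed in the same way, because $\inf_{v\ge\eta}h_1(v)\le\ell+\eta/2$ for all $\eta>0$. Thus $H$ can be evaluated in polynomial time to any precision.

A minimizer of $H$ satisfies $Q(m)\le Q(0)$, so $\|m\|\le2\|y\|/\sqrt\mu$. The ellipsoid method minimizes a convex function with such an evaluation oracle over a ball, to accuracy $\epsilon/2$, in polynomial time (Grötschel et al., 1988, Section 4.3).

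In Step 2 it suffices, by the proof of Lemma 1(c), to compare the two candidates $0$ and $v\,\mathrm{sgn}(m_j)$, where $v$ nearly minimizes $h_1$ on $[|m_j|,\infty)$. Coordinates with $m_j=0$ can be left alone. The errors add, so an error of $\epsilon/(2p)$ per coordinate is enough. ∎

## Appendix C. The Proof of Theorem 8

Put $d=A\mu$. Since $|T|\le k$, the function $H$ is convex and coercive on vectors supported on $T$. Let $m$ be the current iterate, $g=A\nabla Q(m)$, and $i,j$ the exchanged indices. Set $\Delta=(|g_j|-\ell)_+$. Fix $b$ with $\|b\|_0\le s$, and put $v=b-m$. Since $\|v\|_0\le k$,
$$AQ(b)\ge AQ(m)+g^Tv+\tfrac12A\mu_k\|v\|^2 .$$
For $l\in T$, the optimality of $m$ and Lemma 1(b) give
$$P_d(|b_l|)\ge P_d(|m_l|)-g_lv_l-dv_l^2/2 .$$
For $l\notin T$, (2) gives $P_d(|b_l|)\ge\ell|b_l|-db_l^2/2$. Adding these inequalities,
$$H(b)\ge H(m)-\Delta\sum_{l\notin T}|b_l|+\tfrac12A\delta\|v\|^2 .$$
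At most $s$ of the entries $b_l$ with $l\notin T$ are nonzero. At least $k-2s$ indices $l\in T$ have $|v_l|=|m_l|\ge|m_i|$. Therefore
$$H(m)-H(b)\le\frac{s\Delta^2}{2A\delta}-\frac{A\delta(k-2s)}2m_i^2\le\frac{2s}\delta\Big(\frac{\Delta^2}{4A}-Am_i^2\Big). \tag{4}$$

By Lemma 1(b), $P_d(c|m_i|)\le cP_d(|m_i|)$ for $c\ge1$. Multiplying $m_i$ by $c$ cannot decrease $H$. Letting $c\downarrow1$ gives $g_im_i+P_d(|m_i|)\ge0$.

Now change $m_i$ to zero and $m_j$ to $x=-\mathrm{sgn}(g_j)\Delta/(2A)$. The fitted vector moves by a squared length of at most $2m_i^2+2x^2$, and $P_d(|x|)\le\ell|x|$. Hence $H$ changes by at most
$$-\Delta|x|+A(m_i^2+x^2)=-\frac{\Delta^2}{4A}+Am_i^2 .$$
This point is feasible in the next round. By (4), the gap $H(m)-H(b)$ shrinks by the factor $1-\delta/(2s)$ as long as it is positive. Initially it is at most $H(0)=A\|y\|^2/2$. Theorem 7 completes the proof. ∎

## Appendix D. The Proof of Lemma 9

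An instance of Smooth Label Cover consists of a regular graph $(V,E)$ and a map $\pi_{e,v}:[R]\to[R']$ for each edge $e$ and each endpoint $v$. A labeling $\tau:V\to[R]$ satisfies $e=vw$ if $\pi_{e,v}(\tau(v))=\pi_{e,w}(\tau(w))$. We use the following result of Guruswami et al. (2016), in the form given by Briët et al. (2017).

> For every $\zeta>0$ there is an integer $J$ such that, for every $\eta>0$, there are $R,R'$ with the following property. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a fraction $\zeta$. This holds for instances such that:
>
> (i) for each $v$ and all labels $i\ne i'$, at most a fraction $\eta$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(i')$;
>
> (ii) every fiber of every $\pi_{e,v}$ has at most $J$ elements;
>
> (iii) any fraction $f$ of the vertices spans at least a fraction $f^2/2$ of the edges.

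The decoding below follows the same two papers. Put $L=2NK^2$ and $\delta=\sqrt\epsilon$. Choose first $\zeta$, which fixes $J$, and then $\eta$:
$$\zeta=\frac{\epsilon^2}4\Big(\frac{\delta^2}{4L}\Big)^2,\qquad\eta=\frac{\epsilon^2}4\Big(\frac{\delta^2}{16J^2L}\Big)^2 .$$

**The subspace.** Consider the arrays $a=(a_{v,i})$ that satisfy
$$\sum_{i\in\pi_{e,v}^{-1}(k)}a_{v,i}=\sum_{i\in\pi_{e,w}^{-1}(k)}a_{w,i}\qquad(e=vw\in E,\ k\in[R']). \tag{5}$$
The coordinates are the triples $(v,x,l)\in V\times[N]^R\times[n_0]$, with one block for each $v$. Let $U$ consist of the vectors
$$u(v,x,l)=\sum_{i=1}^Ra_{v,i}\big(\mathbf 1\{x_i=1\}-\rho\big)$$
with $a$ satisfying (5). Their block means vanish. Since $R$ is constant, a rational basis of $U$ is computable in polynomial time. If $\tau$ satisfies all edges, then $a_{v,i}=\mathbf 1\{i=\tau(v)\}$ satisfies (5). This gives the Yes case.

**The No case.** On the block of $v$, the summands of $u$ are independent, centered and bounded by $\|a_v\|_\infty$. Hence
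$$\mathbb Eu^2=\rho(1-\rho)\|a_v\|^2,\qquad\mathbb Eu^4\le3(\mathbb Eu^2)^2+\|a_v\|_\infty^2\,\mathbb Eu^2 .$$
If the block violates both alternatives of the lemma, then $\|a_v\|^2\le L$ and $\|a_v\|_\infty>\delta$. Suppose that the set $V_0$ of such vertices has more than $\epsilon|V|$ elements. For $v\in V_0$ define
$$\mathcal A_v=\{i:|a_{v,i}|\ge\delta/(4J)\},\qquad\mathcal B_v=\{i:|a_{v,i}|\ge\delta/2\}.$$
These sets have at most $16J^2L/\delta^2$ and $4L/\delta^2$ elements, respectively.

Call an edge $e$ inside $V_0$ *good* if $\pi_{e,v}$ is injective on $\mathcal A_v$ for both endpoints $v$. By (i) and regularity, at most a fraction $\eta(16J^2L/\delta^2)^2=\epsilon^2/4$ of all edges fail injectivity at an endpoint in $V_0$. By (iii), at least a fraction $\epsilon^2/4$ of all edges are good.

Let $e=vw$ be good. Choose $i$ with $|a_{v,i}|>\delta$, and put $k=\pi_{e,v}(i)$. The other members of this fiber lie outside $\mathcal A_v$. By (ii), the left side of (5) exceeds $3\delta/4$ in magnitude. On the right side, at most one index lies in $\mathcal A_w$, and the remaining terms total at most $\delta/4$ in magnitude. So some $i'\in\mathcal B_w$ has $\pi_{e,w}(i')=k$.

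Label each $v\in V_0$ independently and uniformly from $\mathcal B_v$. Each good edge is satisfied with probability at least $(\delta^2/4L)^2$. Some labeling therefore satisfies a fraction $\zeta$ of the edges, a contradiction. ∎

## Appendix E. The Proof of Theorem 10

Choose $z\in(0,\ell)$, rational numbers $\sqrt\mu\le\beta\le\theta<1$, and $w$ such that
$$\Psi(t)+A\beta^2t^2/2<w<\theta^2zt .$$
There is a constant $c>0$ with
$$M(z+x)\ge z^2/2+zx-cx^4\qquad(x\in\mathbb R). \tag{6}$$
Indeed, for $|x|\le\ell-z$ this follows from (1). For other $x$, the right side is negative once $c$ is large, while $M\ge0$.

**The constants.** Put $K^2=\mu/(8c)$. Take $\rho=1/N$ so small that
$$\rho w<\mu K^2/2,\qquad\rho w<\theta^2(z\rho t-\rho^2t^2/2).$$
Next choose a large rational $\Lambda>1$, and then a rational $m$ close to $\rho t$, so that
$$\theta^2\Big(zm-\frac{m^2}2\Big)-\frac{\theta^4(z-m)^2}{2(\Lambda^2-\theta^2)}\ge\rho w \tag{7}$$
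and
$$v_0:=\tfrac12A\Lambda^2(\rho t-m)^2+\rho\big(\Psi(t)+A\beta^2t^2/2\big)<\rho w .$$
Finally choose $0<\epsilon\le K^2$ with $v_1:=(1-\epsilon)\rho w>v_0$, and an integer $n_0\ge\Lambda^2/(1-\theta^2)$.

**The design.** Take an instance of Lemma 9. Let $\Pi_0$ be the orthogonal projection onto the vectors that are constant on blocks, and let $\Pi_U$ be the projection onto $U$. These matrices are rational and $\Pi_0\Pi_U=0$. Define
$$X=\Lambda\Pi_0+\beta\Pi_U+\theta(I-\Pi_0-\Pi_U),\qquad y=\Lambda m\mathbf 1 .$$
Then $X^TX\succeq\mu I$ and $\|x_j\|^2\le\theta^2+\Lambda^2/n_0\le1$. So $(X,y)\in\mathcal D_\mu$.

**The Yes case.** The vector $b=t\xi$ has $\Pi_0b=\rho t\mathbf 1$ and $\Pi_Ub=b-\rho t\mathbf 1$. Hence
$$Q(b)/p=\tfrac12\Lambda^2(\rho t-m)^2+\tfrac12\beta^2t^2\rho(1-\rho),$$
and $AQ(b)+\sum_j\Psi(|b_j|)\le v_0p$.

**The No case.** Take any $b$ and put $u=\Pi_Ub$. On a block, write $\bar b=\mathbb Eb$ and $\sigma^2=\mathbb Eu^2$. Then $F(b)/p$ is the average over blocks of the nonnegative quantity
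$$f=\frac{\Lambda^2}2(\bar b-m)^2+\frac{\beta^2}2\sigma^2+\frac{\theta^2}2\mathbb E(b-\bar b-u)^2+\mathbb EP(|b|).$$
If $\sigma>K$, then $f\ge\mu K^2/2\ge\rho w$.

Suppose instead that $\sigma\le K$ and $\mathbb Eu^4\le3\sigma^4+\epsilon\sigma^2$. Then $c\,\mathbb Eu^4\le4cK^2\sigma^2=\mu\sigma^2/2$. Using $\mathbb Eu=0$ and (6),
$$\begin{aligned}\tfrac12\mathbb E(b-\bar b-u)^2+\mathbb EP(|b|)&=\mathbb E\big[\tfrac12(z+u-b)^2+P(|b|)\big]-\tfrac12(z-\bar b)^2\\&\ge\mathbb EM(z+u)-\tfrac12(z-\bar b)^2\\&\ge z\bar b-\bar b^2/2-\mu\sigma^2/2 .\end{aligned}$$
Multiply by $\theta^2$, and use $P\ge\theta^2P$ and $\beta^2\ge\theta^2\mu$. This gives
$$f\ge\frac{\Lambda^2}2(\bar b-m)^2+\theta^2\big(z\bar b-\bar b^2/2\big).$$
The minimum of the right side over $\bar b$ is the left side of (7). Thus $f\ge\rho w$ on all but a fraction $\epsilon$ of the blocks, and $F(b)\ge v_1p$. ∎

**Standardization.** Vectors in the ranges of $\Pi_0$ and $\Pi_U$ are constant on groups of $n_0$ coordinates. Hence the entries of both projections are at most $1/n_0$ in magnitude, and $X^TX-\theta^2I$ tends to zero entrywise as $n_0$ grows.

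To obtain unit columns, append rows that have one nonzero entry and response zero. The entries can be rational, since binary expansion writes $a/a'=aa'/a'^2$ as a short sum of rational squares. The new rows only increase $F$. They add at most $A\rho t^2(1-\theta^2+2/n_0)/2$ to $v_0$. This is absorbed by the slack if $\theta$ is chosen close enough to one at the outset and $n_0$ is large.

## Appendix F. The Proof of Theorem 3 and Its Corollaries

**Theorem 3.** Sufficiency is Theorem 7. For necessity, let $\Psi(t)<P_{A\mu}(t)$. If $\Psi(t)<\ell t-A\mu t^2/2$, an algorithm with additive error $(v_1-v_0)p/2$ decides the problem of Theorem 10.

Otherwise $\Psi(t)<P_1(t)$. In this case there are instances on which no vector satisfies (3). Let $\Pi$ project onto the constant vectors, and take
$$X=\Lambda\Pi+\theta(I-\Pi),\qquad y=\Lambda m\mathbf 1,$$
with rational parameters and $\sqrt\mu\le\theta<1<\Lambda$. This instance is in $\mathcal D_\mu$ for large $p$. Let $\bar b$ be the mean of $b$. By Lemma 1(a,b) and Jensen's inequality,
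$$F(b)/p\ge\tfrac12\Lambda^2(\bar b-m)^2+\theta^2P_1(|\bar b|).$$
Let $\theta\to1$, $\Lambda\to\infty$ and $\Lambda(m-t)\to0$. Since $P_1$ is continuous and nonnegative, the infimum of the right side tends to $P_1(t)$. The comparison value of $b=t\mathbf 1$, divided by $p$, tends to $\Psi(t)<P_1(t)$. ∎

**Corollary 4.** For $B\ge1$ we have $BP\ge P_1$. So $(A,BP)$ is attainable exactly when
$$B\,\ell(A\mu/B)=\inf_{t>0}\Big\{\frac{BP(t)}t+\frac{A\mu t}2\Big\}\ge\ell. \tag{8}$$
Setting $A=B$ gives (a), and setting $A=1$ gives (b).

If $\ell(\mu)=\ell$, then $t_1=0$, since otherwise $h_\mu(t_1)<\ell$. It follows that $P_\mu=P$, and Lemma 1(b) gives convexity. Conversely, convexity makes $h_\mu$ nondecreasing, so $\ell(\mu)=h_\mu(0+)=h_1(0+)\ge\ell$. This proves (c).

For (d), take $A=1$, with $\Psi=\infty$ on $(0,t_0)$ and $\Psi=P$ elsewhere. For $t_0=t_\mu$, Lemma 1(a) gives $\Psi\ge P_\mu$. If $r(\mu)>1$, then $h_\mu<\ell$ at some point. By convexity this also holds just below $t_\mu$. So $\Psi\ge P_\mu$ fails for every $t_0<t_\mu$. ∎

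**Corollary 5.** For the bridge penalty, rescaling $t$ gives $\ell(d)=d^{(1-q)/(2-q)}\ell$. Substituting this in (8) proves (a).

For (b), fix a small $\eta>0$. Regular variation gives $t^{\gamma-\eta}\le P(t)\le t^{\gamma+\eta}$ for all $t$ beyond some $t_0$. On $(0,t_0]$, the ratio $P(t)/t$ is bounded below, so this interval affects neither $\ell(\mu)$ nor $B(\mu)$ when $\mu$ is small. On $[t_0,\infty)$, a power $t^q$ with $q<1$ gives an infimum of order $\mu^{(1-q)/(2-q)}$ and a supremum of order $\mu^{-(1-q)}$. Take $q=\gamma\pm\eta$ and let $\eta\to0$. ∎

**Corollary 6.** The lower bound is Theorem 10 with $\Psi=AP$. For the upper bound, write $P(t)=a_0+a_1t+\int\min\{t,x\}\,\sigma(dx)$ for $t>0$, where $\sigma=-P''$ as a measure. Put $c=e/(e-1)$ and
$$\tilde P(t)=c\Big[a_0+a_1t+\int x(1-e^{-t/x})\,\sigma(dx)\Big],\qquad\tilde P(0)=0. \tag{9}$$
This is a Bernstein penalty with $P\le\tilde P\le cP$. Its threshold level $\tilde\ell$ is therefore at most $c\ell$. Let $A=c\ell/\ell(\mu)$. Then $AP\ge\tilde P$, and
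$$AP(t)+A\mu t^2/2\ge A\ell(\mu)t\ge\tilde\ell t .$$
Thus $AP\ge\tilde P_{A\mu}$. Running Algorithm 1 with $\tilde P$ gives $F(\hat b)\le A\min F$. ∎

## Appendix G. The Proof of Theorem 11

Let $z>0$ and $\beta\in[\kappa^{-1/2},1]$ be rational. Take an instance of Lemma 9 with $K=1/\beta$, and define
$$X=I-(1-\beta)\Pi_U,\qquad y=z\mathbf 1 .$$
This design has the required spectrum. With $u=\Pi_Ub$, orthogonality gives
$$2Q(b)=\|z\mathbf 1+u-b\|^2+\beta^2\|u\|^2 .$$
In the Yes case, for every $t>0$,
$$2Q(t\xi)/p\le z^2-\rho(2zt-\beta^2t^2)+\rho^2t^2. \tag{10}$$
In the No case, put $\epsilon'=\epsilon+2\sqrt{5\epsilon}$. We claim that every $u\in U$ and every set $T$ of coordinates satisfy
$$\sum_{j\notin T}(z+u_j)^2+\beta^2\|u\|^2\ge z^2\big((1-\epsilon')p-5|T|\big). \tag{11}$$

By scaling we may take $z=1$. On a block, let $f=\mathbb E\mathbf 1_T$, $\sigma^2=\mathbb Eu^2$ and $w=\mathbb E[u^2\mathbf 1_T]$. By $\mathbb Eu=0$ and the Cauchy–Schwarz inequality, the block's average contribution to the left side is at least
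$$1-f-2\sqrt{fw}+(\sigma^2-w)+\beta^2\sigma^2 .$$
The contribution is also nonnegative. We distinguish three cases.

- If $\sigma>K$ or $f\ge1/5$, the contribution is at least $1-5f$.
- If $\sigma^2\le5\epsilon$, it is at least $1-f-2\sqrt{5\epsilon}$.
- On every other nonexceptional block, $\mathbb Eu^4\le\frac{16}5\sigma^4$. Then $w\le\sqrt{f\,\mathbb Eu^4}\le\frac45\sigma^2$, so $\sigma^2-w\ge w/4$. Since $2\sqrt{fw}\le4f+w/4$, the contribution is at least $1-5f$.

The exceptional blocks lower the overall average by at most $\epsilon$. This proves (11).

**(a)** Choose $\kappa^{-1}\le\beta^2<1/(5C)$, and put $z=1$, $t=\beta^{-2}$ and $s=\rho p$. In the Yes case, (10) gives an $s$-sparse vector with
$$2Q/p\le1-\rho\beta^{-2}+\rho^2\beta^{-4}.$$
In the No case, apply (11) with $T$ the support of $b$. Every $Cs$-sparse vector then has
$$2Q/p\ge1-\epsilon'-5C\rho .$$
Taking first $\rho$ and then $\epsilon$ small leaves a constant gap.

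**(b)** Choose $z<\ell/\sqrt5$ and $\beta$ such that $\Psi(t)<zt-\beta^2t^2/2$. Since $P$ is nondecreasing and $P(v)\ge\ell v-v^2/2$, we have
$$P(v)\ge\tfrac12\ell^2-\tfrac12(\ell-v)_+^2 .$$
Together with (1), this gives $M(x)\ge\frac12\min\{x^2,\ell^2\}$. In the No case, (11) with $T=\{j:|z+u_j|>\ell\}$ yields
$$2F(b)\ge z^2(1-\epsilon')p+(\ell^2-5z^2)|T|\ge z^2(1-\epsilon')p .$$
In the Yes case, (10) bounds the comparison value of $t\xi$, divided by $p$, by
$$z^2/2-\rho\big(zt-\beta^2t^2/2-\Psi(t)\big)+\rho^2t^2/2 .$$
Again there is a constant gap when $\rho$, and then $\epsilon$, are small. ∎
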